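# Behavior Cloning Has the Best Polynomial-Time Ratio for Robust $L_1$ Occupancy Matching over Rectangular Polytopes, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) with general utility includes robust imitation: find a policy whose occupancy measure stays close to an expert's in every environment of an ambiguity set. We determine how well deterministic polynomial-time algorithms can approximate this problem, assuming P ≠ NP. For the $L_1$ loss, $(s,a)$-rectangular polyhedral ambiguity sets and any fixed rational discount factor $\gamma$, the best ratio is exactly $(1+\gamma)/(1-\gamma)$. It is attained by behavior cloning, which never looks at the dynamics. The lower bound holds even if the expert is realizable and the output policy may use memory. In the same setting, the best ratio is $\Theta(1/(1-\gamma))$ for the Jensen–Shannon and squared Hellinger losses, and no constant ratio is possible for the reverse KL loss. Finally, suppose the ambiguity set contains all contaminations of a nominal kernel at level $\sigma$ and has total variation radius at most $K\sigma$. For the $L_1$ loss, linear programming then finds a finite-memory policy within a factor $35K$ of the best stationary policy, at every horizon. For $\gamma\ge1/2$ and small $\sigma$, the resulting order $\min\{K,1/(1-\gamma)\}$ is optimal.

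## 1 Introduction

RL with general utility minimizes a function of the occupancy measure [2]. One of its main applications is learning from demonstration, where the function is a distance to the expert's occupancy measure. The simplest method for this task, behavior cloning, copies the expert's action probabilities, and its errors compound over the horizon [3]. Occupancy matching uses the dynamics to recover from such errors [4, 5, 6]. With one known environment and the $L_1$ loss, it is a linear program.

Chen, Wen, Hu and Huang [1] introduced robust RL with general utility, in which the environment is the worst member of an ambiguity set. For convex utilities on rectangular polytopes, they show that some vertex is a worst environment, and they propose an algorithm for global optimization that enumerates the vertices. There are usually exponentially many vertices, and they ask whether structure can reduce this enumeration. Distances to an expert are among the most structured convex utilities, which suggests the following question.

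**Q:** *In polynomial time, how much better than behavior cloning can robust occupancy matching be?*

### 1.1 Our Contributions

All lower bounds below assume P ≠ NP and concern deterministic algorithms with a fixed rational discount factor.

For the $L_1$ loss on general rectangular polytopes, the worst-case ratio of behavior cloning **cannot be improved at all** (Theorem 1). On our hard instances, vertex enumeration finds the exact optimum. Hence avoiding enumeration can cost the entire advantage of knowing the model. The same construction gives the optimal order for the Jensen–Shannon and squared Hellinger losses, and excludes every constant ratio for reverse KL (Theorem 2).

We then identify a structure that does help. Call an ambiguity set round if the adversary can divert mass to every state at a rate comparable to its largest perturbation. Total variation balls are round. On round sets and for the $L_1$ loss, a policy that remembers one past state achieves a **ratio independent of the horizon**, with no enumeration (Theorem 3). Its dependence on roundness is optimal up to a constant for $\gamma\ge1/2$, even for arbitrarily small ambiguity sets (Theorem 4).

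### 1.2 Related Works

**Hardness of Robust RL.** Linear utilities are tractable on rectangular sets and NP-hard on non-rectangular sets [11]. The closest result to ours is by Kitamura et al. [12, Proposition 3.7]. They show that finding a near-optimal stationary policy is NP-hard for a maximum of linear costs on a finite $(s,a)$-rectangular set. Their reduction designs the utility, concerns stationary policies and gives an additive gap. Our utility is a fixed distance, our lower bounds allow memory, and our ratio is exact.

**Imitation Learning.** Compounding errors and the value of knowing the dynamics have been studied through error bounds and sample complexity [3, 6, 7, 8]. Imitation under changing dynamics is studied in [9, 10]. Our obstruction is computational, since the expert's occupancy measure and the ambiguity set are given exactly.

**Techniques.** We use the hardness of label cover [13, 14] and a set system in the style of Feige [15]. The pruning argument in Lemma 2 comes from work on selective and membership-comparable sets [16, 17, 18]. Proposition 1 is the standard Bellman residual argument applied to flows. The proof of Theorem 3 uses the classical control of Markov chain perturbations by ergodicity coefficients [19].

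## 2 Robust Occupancy Matching

**Notations.** We write $\|\cdot\|$ for the $L_1$ norm, $\delta_s$ for a point mass, and $H=1/(1-\gamma)$. For $x\in\mathbb R^{\mathcal S\times\mathcal A}$ and a transition kernel $\xi$, let $\bar x(s)=\sum_a x(s,a)$ and $x\xi=\sum_{s,a}x(s,a)\xi(\cdot|s,a)$. For $v\in\mathbb R^{\mathcal S}$ and a stationary policy $\pi$, let $(v\circ\pi)(s,a)=v(s)\pi(a|s)$.

**The Problem.** The spaces $\mathcal S$ and $\mathcal A$ are finite, $|\mathcal S|\ge2$, and $\rho$ is the initial distribution. Every policy $\pi$, with or without memory, has an occupancy measure
$$\lambda_{\pi,\xi}(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,\xi}(s_t=s,a_t=a),$$
which satisfies the flow equation
$$\bar\lambda=(1-\gamma)\rho+\gamma\lambda\xi.\tag{1}$$
Given a target distribution $\mu$ on $\mathcal S\times\mathcal A$ and a compact ambiguity set $\Xi$, define
$$\Gamma(\pi)=\max_{\xi\in\Xi}\|\lambda_{\pi,\xi}-\mu\|,\qquad \Gamma^*=\min_{\pi\text{ stationary}}\Gamma(\pi).\tag{2}$$
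This is the problem of [1] with the convex utility $f(\lambda)=\|\lambda-\mu\|$. An instance is *realizable* if $\mu=\lambda_{\pi,\xi}$ for some stationary $\pi$ and some $\xi\in\Xi$.

A *rectangular polytope* is a set $\Xi=\times_{s,a}\Xi_{s,a}$ in which each $\Xi_{s,a}$ is the convex hull of a given list of rational distributions. Such sets satisfy Assumptions 6 and 7 of [1].

**Algorithms.** All algorithms are deterministic. An algorithm has *ratio* $R$ if its output always satisfies $\Gamma(\pi)\le R\,\Gamma^*$. The output may depend on the history, provided its action probabilities are computable in time polynomial in the input size and the history length.

*Behavior cloning* outputs $\pi_\mu(a|s)=\mu(s,a)/\bar\mu(s)$, with an arbitrary choice where $\bar\mu(s)=0$.

## 3 Optimality of Behavior Cloning on Rectangular Polytopes

**Proposition 1.** *For every kernel $\xi$ and every policy $\pi$,*
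$$\|\lambda_{\pi_\mu,\xi}-\mu\|\le\frac{1+\gamma}{1-\gamma}\,\|\lambda_{\pi,\xi}-\mu\|.$$
*Hence behavior cloning has ratio $(1+\gamma)/(1-\gamma)$ on every ambiguity set.*

**Theorem 1 (Exact Approximation Threshold).** *Fix a rational $\gamma\in(0,1)$ and $R<(1+\gamma)/(1-\gamma)$. Unless P = NP, no polynomial-time algorithm has ratio $R$ for problem (2) on realizable instances with rectangular polytopes.*

**Remark:** In the hard instances only one decision matters, and the occupancy measure is affine in that decision. A linear program with one block per vertex of $\Xi$ therefore computes $\Gamma^*$.

The nonsmoothness of $f$ is inessential. The proof has constant additive gaps, so it also applies to $\sum_{s,a}\sqrt{(\lambda-\mu)(s,a)^2+\zeta^2}$ when $\zeta|\mathcal S||\mathcal A|$ is a small enough constant. This utility satisfies Assumptions 2 and 3 of [1].

**Proof Sketch and Technical Novelty.** We encode a Boolean formula in the ambiguity set of each action. If the formula is satisfiable, the adversary can send all mass that uses the action into a tiny set of states. Otherwise the action is safe.

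The exact constant needs two decisions of opposite types. On the expert's path, the agent must drop the only unsafe action. On a detour, it must find the only safe one. Correct choices cost one step of mismatch, while wrong choices cost mismatch forever. Any policy with a ratio better than cloning rules out one pattern of satisfiability, and this suffices to decide SAT.

The obstruction extends to other standard imitation losses.

**Theorem 2 (Other Divergences).** *Fix a rational $\gamma\in(0,1)$, replace the norm in (2) by a divergence $D(\lambda,\mu)$, and assume P ≠ NP. There are absolute constants $c,C>0$ such that the following hold on realizable instances with rectangular polytopes.*

1. *If $D$ is the Jensen–Shannon or squared Hellinger divergence, behavior cloning has ratio $CH$, and no polynomial-time algorithm has ratio $c\gamma H$.*
2. *If $D(\lambda,\mu)=\mathrm{KL}(\lambda\|\mu)$, no polynomial-time algorithm has a constant ratio.*

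## 4 Horizon-Free Approximation on Round Ambiguity Sets

### 4.1 Round Ambiguity Sets

**Definition 1.** Let $\sigma\in(0,1]$ and $K\ge1$. The set $\Xi$ is *$(\sigma,K)$-round* about a nominal kernel $P\in\Xi$ if:

1. for every state $z$, it contains the kernel with rows $(1-\sigma)P(\cdot|s,a)+\sigma\delta_z$;
2. every $\xi\in\Xi$ satisfies $\|\xi(\cdot|s,a)-P(\cdot|s,a)\|\le2K\sigma$ for all $s,a$.

Rectangularity is not required. With a common radius at all states, $(s,a)$-rectangular total variation balls and contamination sets have $K=1$, and the $s$-rectangular $L_1$ balls of [1] have $K=|\mathcal A|$.

### 4.2 Anchored Occupancy Matching

An *anchored policy* consists of stationary policies $\{\pi_z\}_{z\in\mathcal S}$ and a probability $p$. It remembers an anchor $z$, initially $s_0$, and acts by $\pi_z$. After each transition, with probability $p$ it replaces the anchor by the new state.

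**Algorithm 1** (input: $P,\rho,\gamma,\mu,\sigma,K$)

1. For each $h=2^j(1-\gamma)\le1$ with $j=0,1,\dots$, set $p=(h-1+\gamma)/\gamma$, $b=p/h$ and $w_\mu=(1-b)\rho+b\bar\mu$.
2. For each such $h$, solve the following linear program over $X_z\in\mathbb R_+^{\mathcal S\times\mathcal A}$, $z\in\mathcal S$, setting $v_h=\infty$ if it is infeasible:
$$\begin{aligned}v_h=\min\ &\Big\|\sum_z w_\mu(z)X_z-\mu\Big\|\\ \text{s.t. }\ &\bar X_z=h\delta_z+(1-h)X_zP,\quad b\|X_z-X_{z'}\|\le1\quad\forall z,z'.\end{aligned}\tag{3}$$
3. Select the $h$ that minimizes $B_h=2v_h+4\min\{1,K\gamma\sigma/h\}$.
4. Output the anchored policy with this $p$ and $\pi_z(a|s)=X_z(s,a)/\bar X_z(s)$, chosen arbitrarily where $\bar X_z(s)=0$.

**Theorem 3 (Horizon-Free Ratio).** *For rational inputs, Algorithm 1 runs in polynomial time. If $\Xi$ is $(\sigma,K)$-round about $P$, its finite-memory output satisfies $\Gamma(\pi)\le35K\,\Gamma^*$ for problem (2).*

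**Technical Novelty.** Since the adversary can inject mass anywhere, a good robust policy must forget its starting state quickly. This requirement couples the flows from all starting states nonlinearly. The anchor gives each starting state its own flow, so forgetting becomes the convex constraint in (3).

**Theorem 4 (Matching Lower Bound).** *Fix rationals $\gamma\in[1/2,1)$, $K\ge1$ and $0<\sigma\le(1-\gamma)/(2K)$. Unless P = NP, no polynomial-time algorithm has ratio $\min\{K,H\}/4000$ for problem (2) on realizable instances with $(\sigma,K)$-round rectangular polytopes, even when $P$ is given.*

Together with Proposition 1 and Theorem 3, this shows that the best ratio in this range is $\Theta(\min\{K,H\})$.

## 5 Conclusion

Assuming P ≠ NP, behavior cloning has the best polynomial-time ratio for robust $L_1$ occupancy matching on general rectangular polytopes. Roundness of the ambiguity set removes the dependence on the horizon if the policy may remember one state. Two questions remain open: whether Theorem 3 holds with stationary outputs, and what the best ratio is for $L_\infty$ balls.

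# Appendix

## A Supporting Lemmas

**Lemma 1.** *For $h\in(0,1]$, any kernel $\xi$ and any $x\in\mathbb R^{\mathcal S\times\mathcal A}$, we have $\|\bar x-(1-h)x\xi\|\le(2-h)\|x\|$. If $x=\bar x\circ\pi$ for a stationary $\pi$, then also $\|\bar x-(1-h)x\xi\|\ge h\|x\|$.*

*Proof.* Both $\|\bar x\|$ and $\|x\xi\|$ are at most $\|x\|$. In the second case $\|\bar x\|=\|x\|$. Apply the triangle inequality. □

**Lemma 2 (Pruning).** *Fix $m\ge2$. Suppose a polynomial-time procedure, given any $m$ Boolean formulas, returns an index $i$ for which the statement "formula $i$ is satisfiable and all the others are not" is false. Then P = NP.*

*Proof.* To decide a formula, maintain a list of its restrictions that contains a satisfiable member exactly when the formula is satisfiable. Split every member on the next variable. While the list has at least $m$ members, run the procedure on $m$ of them and delete the one returned. Each deletion preserves the invariant, and the list never exceeds $2m$ members. After the last variable, all members are constants. □

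We use the label cover theorem [13, 14] in the regular form of [15]. For every $\tau>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from formulas to biregular bipartite graphs $(U,V,E)$ with maps $p_e:\Sigma\to\Sigma'$. A labeling $\ell$ satisfies $e=(u,v)$ if $p_e(\ell(u))=\ell(v)$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\tau$ fraction.

**Lemma 3 (Concentration versus Uniformity).** *Fix integers $m,q\ge2$ and $\eta>0$. From formulas $F_1,\dots,F_m$ one can construct in polynomial time sets $U,Y,\Sigma$ and distributions $\nu^{F_i}_{u,\ell}$ on $Y$, for $u\in U$ and $\ell\in\Sigma\cup\{\bot\}$, with the following properties. Here $\omega$ is the uniform distribution on $Y$.*

*(a) The distribution $\nu_{u,\bot}:=\nu^{F_i}_{u,\bot}$ does not depend on $i$, and its average over $u$ is $\omega$.*

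*(b) If $F_i$ is satisfiable, there are a set $Y_i$ with $\omega(Y_i)=1/q$ and labels $\ell(u)\in\Sigma$ such that every $\nu^{F_i}_{u,\ell(u)}$ is supported on $Y_i$.*

*(c) If $F_i$ is unsatisfiable, then for any distributions $w_u$ on $\Sigma\cup\{\bot\}$, the mixture $\nu=|U|^{-1}\sum_{u,\ell}w_u(\ell)\nu^{F_i}_{u,\ell}$ satisfies $\chi^2(\nu\|\omega)\le\eta^2$. In particular, $\|\nu-\omega\|\le\eta$.*

*Proof.* Apply the label cover theorem to each formula with $\tau=\eta^2/q$. Let $(U,V,E)$ be the product of the $m$ graphs, whose vertices and edges are $m$-tuples. It is biregular and has polynomial size. Let $p^i_e$ be the map on the $i$-th coordinate of $e$.

Each lifted instance is satisfiable if the original is. Its soundness is also preserved, because fixing the other coordinates of the edge turns any labeling into a labeling of the original instance.

Set $Y=V\times[q]^{\Sigma'}$. To sample $(v,y)\sim\nu^{F_i}_{u,\ell}$, choose a uniform edge $e=(u,v)$ at $u$. Then choose $y$ uniformly, subject to $y(p_e^i(\ell))=1$ if $\ell\ne\bot$. Biregularity gives (a). For (b), take a satisfying labeling and $Y_i=\{(v,y):y(\ell(v))=1\}$.

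For (c), let $g_v(c)$ be the probability that a uniform edge $e=(u,v)$ at $v$ and a label $\ell\sim w_u$ satisfy $\ell\neq\bot$ and $p^i_e(\ell)=c$. Then
$$\frac{\nu(v,y)}{\omega(v,y)}=1+\sum_{c\in\Sigma'}g_v(c)\big(q\,\mathbb 1\{y(c)=1\}-1\big).$$
Therefore
$$\chi^2(\nu\|\omega)\overset{(i)}=(q-1)\,\mathbb E_v\sum_c g_v(c)^2\le q\,\mathbb E_v\max_c g_v(c)\overset{(ii)}\le q\tau=\eta^2,$$
where (i) uses the independence of the coordinates of $y$, and (ii) holds because $\mathbb E_v\max_c g_v(c)$ is at most the expected value of a randomized labeling. □

## B Proof of Proposition 1

By (1), for every policy the error $e=\lambda_{\pi,\xi}-\mu$ satisfies
$$\bar e-\gamma e\xi=(1-\gamma)\rho+\gamma\mu\xi-\bar\mu.$$
The right side does not depend on the policy. The error $e'$ of behavior cloning satisfies $e'=\bar e'\circ\pi_\mu$. Lemma 1 with $h=1-\gamma$ then gives $(1-\gamma)\|e'\|\le(1+\gamma)\|e\|$. □

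## C Proof of Theorem 1

Suppose an algorithm has ratio $R$. Choose a constant integer $k\ge2$ such that
$$\frac{1+\gamma-3/k}{1-\gamma+1/k}>R.\tag{4}$$
Given $k^2$ formulas $C_{ij}$ with $i,j\in[k]$, define
$$F_i=\bigvee_{i'\ne i}\ \bigvee_{j'}C_{i'j'},\qquad G_j=\bigvee_{i'}C_{i'j}.$$
Say that *pattern $(i,j)$ holds* if $C_{ij}$ is satisfiable and no other $C_{i'j'}$ is. In that case $F_i$ is the only unsatisfiable $F$-formula, and $G_j$ is the only satisfiable $G$-formula. Apply Lemma 3 to these $2k$ formulas with $q=k^3$ and $\eta=2\gamma/k^2$.

### C.1 The Instance

The actions are $[k]$. The states are an initial state $s_0$, expert states $(\mathsf E,u)$ and detour states $(\mathsf D,u)$ for $u\in U$, and absorbing states $Y$. The ambiguity set is as follows.

- At $s_0$, for each action, the adversary chooses $x\in[0,1/k]$. The next state is a uniform detour state with probability $x$, and a uniform expert state otherwise.
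- At $(\mathsf D,u)$, action $i$ has the row set $\operatorname{conv}\{\nu^{F_i}_{u,\ell}:\ell\in\Sigma\cup\{\bot\}\}$.
- At $(\mathsf E,u)$, action $j$ has the row set $\operatorname{conv}\{\nu^{G_j}_{u,\ell}:\ell\in\Sigma\cup\{\bot\}\}$.

The expert plays uniformly at expert states and plays action 1 elsewhere. Let $\mu$ be its occupancy measure when $x=0$ and all labels are $\bot$, so the instance is realizable. Then $\mu$ has mass $1-\gamma$ at $(s_0,1)$ and mass $\gamma(1-\gamma)/(k|U|)$ at each pair $((\mathsf E,u),j)$. On $Y\times\{1\}$ it equals $\gamma^2\omega$.

### C.2 The Optimum under a Pattern

Suppose pattern $(i,j)$ holds. Play $i$ at detour states, play uniformly on $[k]\setminus\{j\}$ at expert states, and play 1 elsewhere. For every $x\in[0,1/k]$, the error on the expert and detour states is
$$\gamma(1-\gamma)\Big[x+\frac1k+(k-1)\Big|\frac{1-x}{k-1}-\frac1k\Big|\Big]=\frac{2\gamma(1-\gamma)}k.$$
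At these states the policy uses only actions with unsatisfiable formulas. By Lemma 3(c) and convexity, the error on $Y$ is at most $\eta$. Hence
$$\Gamma^*\le\frac{2\gamma}k\Big(1-\gamma+\frac1k\Big).\tag{5}$$

### C.3 Excluding a Pattern

Let $\pi$ be the algorithm's output, and set $x=1/k$ for all actions at $s_0$. Compute the distribution $\alpha$ of the action at time 1 given a detour state, and its distribution $\beta$ given an expert state. Neither depends on the remaining rows of the kernel. Select $i$ with $\alpha_i\le1/k$ and $j$ with $\beta_j\ge1/k$.

Suppose pattern $(i,j)$ holds. Let the adversary use the labels from Lemma 3(b) for $G_j$ and for every $F_{i'}$ with $i'\ne i$. Let $Y_0$ be the union of the corresponding $k$ sets, so that $\omega(Y_0)\le1/k^2$. The law $\nu$ of the state at time 2 satisfies
$$\nu(Y_0)\ge\frac{1-\alpha_i}k+\Big(1-\frac1k\Big)\beta_j\ge\frac2k-\frac2{k^2}.\tag{6}$$
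The detour states have excess mass $\gamma(1-\gamma)/k$, and the expert states have the same deficit. Thus
$$\Gamma(\pi)\ge\frac{2\gamma(1-\gamma)}k+2\gamma^2\big[\nu(Y_0)-\omega(Y_0)\big]\ge\frac{2\gamma}k\Big(1+\gamma-\frac3k\Big).$$
By (4) and (5), this contradicts the ratio $R$. We have therefore computed a pattern that does not hold, and Lemma 2 gives P = NP. □

## D Proof of Theorem 2

### D.1 Jensen–Shannon and Squared Hellinger Divergences

Let $\Delta(x,y)=\sum(x-y)^2/(x+y)$, with $0/0=0$. The squared Hellinger distance $\sum(\sqrt x-\sqrt y)^2$ lies in $[\Delta/2,\Delta]$. The Jensen–Shannon divergence lies in $[\Delta/4,(\ln2)\Delta/2]$ [20]. It therefore suffices to treat $\Delta$.

This divergence is jointly convex and satisfies data processing. Comparison with the Hellinger metric also gives
$$\Delta(x,z)\le4\Delta(x,y)+4\Delta(y,z).\tag{7}$$

*Upper bound.* For scalars $x,y>0$ and distributions $p,p'$, expansion gives
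$$\Delta(xp,yp')-\frac{(x-y)^2}{x+y}=\frac{4x^2y^2}{(x+y)^2}\sum_a\frac{(p_a-p'_a)^2}{xp_a+yp'_a}\le4\min\{x,y\}\,\Delta(p,p').$$
The left side vanishes if $xy=0$. Fix $\xi$ and a stationary $\pi$, and let $\lambda=\lambda_{\pi,\xi}$ and $\lambda'=\lambda_{\pi_\mu,\xi}$. Summing over states yields
$$\Delta(\lambda,\lambda')\le\Delta(\bar\lambda,\bar\lambda')+4\Delta(\lambda,\bar\lambda\circ\pi_\mu)\overset{(i)}\le\gamma\Delta(\lambda,\lambda')+32\Delta(\lambda,\mu).$$
In (i), the first term uses (1), convexity and data processing. The second uses (7) and $\Delta(\mu,\bar\lambda\circ\pi_\mu)=\Delta(\bar\mu,\bar\lambda)\le\Delta(\mu,\lambda)$. Rearranging and applying (7) again gives $\Delta(\lambda',\mu)\le(4+128H)\Delta(\lambda,\mu)$.

*Lower bound.* Use the instance of Appendix C. Since $\Delta(x,y)\le\|x-y\|$, the bound (5) still holds. Apply data processing to the set $Y_0\times\mathcal A$, and use $(a-b)^2/(a+b)\ge a-3b$. By (6), the output has loss at least $\gamma^2(2/k-5/k^2)$ if the selected pattern holds. The quotient of these two bounds tends to $\gamma H$ as $k\to\infty$. Lemma 2 then excludes every ratio below $\gamma H$ for $\Delta$.

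### D.2 Reverse KL Divergence

Given formulas $G_1,G_2$, use the instance of Appendix C.1 with two actions, no detour states, $\eta=1/2$ and a large constant $q$. Select an action $j$ that the output plays at time 1 with probability at least $1/2$. Suppose $G_j$ is satisfiable and the other formula is not.

The initial state, the expert states and $Y$ each have the same total mass under $\lambda$ and $\mu$. Hence the divergence splits into three nonnegative terms. Playing the other action and using $\mathrm{KL}\le\chi^2$ gives $\Gamma^*\le\gamma(1-\gamma)\ln2+\eta^2\le1$.

Against the output, the adversary sends probability at least $1/2$ into a set of $\omega$-measure $1/q$. The loss is then at least $\gamma^2(\frac12\ln q-\ln2)$, which exceeds any prescribed constant for large $q$. Lemma 2 completes the proof. □

## E Proof of Theorem 3

The algorithm solves $O(1+\log H)$ linear programs of polynomial size. We show that each feasible $h$ gives a policy with $\Gamma(\pi)\le B_h$, and that $\min_hB_h\le35K\Gamma^*$.

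### E.1 The Bound $\Gamma(\pi)\le B_h$

Fix $\xi\in\Xi$ and write $\lambda=\lambda_{\pi,\xi}$. Let $X_z^\xi$ be the occupancy measure of $\pi_z$ under $\xi$, started at $z$ with discount $1-h=\gamma(1-p)$. Then $X_z^P=X_z$. The difference $y=X_z^\xi-X_z$ satisfies $y=\bar y\circ\pi_z$ and $\bar y-(1-h)y\xi=(1-h)X_z(\xi-P)$. By Lemma 1,
$$\|X_z^\xi-X_z\|\le2\min\{1,K\gamma\sigma/h\}.\tag{8}$$

Let $\lambda^z$ be the part of $\lambda$ accumulated while the anchor is $z$. It satisfies $\lambda^z=\bar\lambda^z\circ\pi_z$ and
$$\bar\lambda^z=\big[(1-\gamma)\rho(z)+\gamma p(\lambda\xi)(z)\big]\delta_z+(1-h)\lambda^z\xi.$$
By (1), the bracket equals $hw(z)$, where $w=(1-b)\rho+b\bar\lambda$. The solution of this equation is unique by Lemma 1, so
$$\lambda=\sum_zw(z)X_z^\xi.\tag{9}$$

Any vector $c$ with zero sum satisfies $\|\sum_zc(z)X_z\|\le\frac12\|c\|\max_{z,z'}\|X_z-X_{z'}\|$. Since $w-w_\mu=b(\bar\lambda-\bar\mu)$, the constraint in (3) gives
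$$\Big\|\sum_z(w-w_\mu)(z)X_z\Big\|\le\tfrac12\|\lambda-\mu\|.\tag{10}$$
Combining (8)–(10),
$$\|\lambda-\mu\|\le2\min\{1,K\gamma\sigma/h\}+\tfrac12\|\lambda-\mu\|+v_h.$$
Rearranging gives $\|\lambda-\mu\|\le B_h$.

### E.2 Roundness Makes Some $B_h$ Small

Let $\pi^*$ be an optimal stationary policy and $\epsilon=\Gamma^*$. Let $\xi_z\in\Xi$ be the contamination toward $z$, and put $h_0=1-\gamma+\gamma\sigma$. For $z\ne z'$, the difference $d=\lambda_{\pi^*,\xi_z}-\lambda_{\pi^*,\xi_{z'}}$ satisfies
$$\|d\|\le2\epsilon,\qquad\bar d-(1-h_0)dP=\gamma\sigma(\delta_z-\delta_{z'}).$$
In particular, Lemma 1 gives $\gamma\sigma\le2\epsilon$.

Let $X_z^*$ be the occupancy measure of $\pi^*$ under $P$, started at $z$ with discount $1-h$. The vector $y=X^*_z-X^*_{z'}-\frac h{\gamma\sigma}d$ satisfies $y=\bar y\circ\pi^*$ and
$$\bar y-(1-h)yP=-\frac h{\gamma\sigma}(h-h_0)\,dP.$$
Hence
$$\|X_z^*-X^*_{z'}\|\overset{(i)}\le\frac{2\epsilon(h+|h-h_0|)}{\gamma\sigma}\overset{(ii)}\le4\epsilon\max\Big\{1,\frac h{\gamma\sigma}\Big\},\tag{11}$$
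where (i) uses Lemma 1 and (ii) uses $h\ge1-\gamma$.

Whenever $X^*$ is feasible for (3), apply (9) and (10) with $\pi_z=\pi^*$ and $\xi=P$. They give $v_h\le3\epsilon/2$. Feasibility always holds at $h=1-\gamma$, where $b=0$.

(Case 1): $\epsilon\ge1/4$. Then $B_{1-\gamma}\le3\epsilon+4\le19\epsilon$.

(Case 2): $\epsilon<1/4$. Take the largest grid point $h$ that equals $1-\gamma$ or is at most $\gamma\sigma/(4\epsilon)$. Then $X^*$ is feasible, by (11) or because $b=0$. By maximality, either $2h>\gamma\sigma/(4\epsilon)$ or $2h>1$. Both imply $\gamma\sigma/h\le8\epsilon$, the second because $\gamma\sigma\le2\epsilon$. Therefore $B_h\le3\epsilon+32K\epsilon\le35K\epsilon$. □

## F Proof of Theorem 4

Put $T=\min\{K,H\}$, $\theta=1/(2T)$, $r=K\sigma$ and $h=1-\gamma(1-\theta-r)$. The assumptions give
$$r\le\theta\le\tfrac12,\qquad1-\gamma\le2\theta,\qquad\sigma\le2r\theta,\qquad\theta+r\le h\le2/T.\tag{12}$$
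Given formulas $F_1,F_2$, apply Lemma 3 with $\eta=\theta$ and $q=\lceil512/r\rceil$.

### F.1 The Instance

There are two actions. The states are $Z=U\times Y$ and detour states $(u,\ell)$ with $u\in U$ and $\ell=(\ell_1,\ell_2)\in\Sigma^2$. Let $\rho$ be uniform on $Z$. For a distribution $\nu$ on $Y$, let $\tilde\nu$ be its product with the uniform distribution on $U$. Define
$$P(\cdot|(u,y),a)=(1-\theta-r)\delta_{(u,y)}+\theta\rho+r\tilde\nu_{u,\bot},\qquad P(\cdot|(u,\ell),i)=\tilde\nu^{F_i}_{u,\ell_i}.$$

Each row set is the convex hull of the $\sigma$-contaminations of the nominal row and, at a state $(u,y)\in Z$, the *diversion rows*
$$P(\cdot|(u,y),a)+r\big(\delta_{(u,\ell)}-\tilde\nu_{u,\bot}\big),\qquad\ell\in\Sigma^2.$$
The nominal row is a mixture of its contaminations, so this set is $(\sigma,K)$-round about $P$. Let $\mu$ equal $\rho$ on $Z\times\{1\}$. By Lemma 3(a), $\rho$ is invariant under $P$, so the instance is realizable.

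### F.2 If Some $F_i$ Is Unsatisfiable, Then $\Gamma^*\le13r$

Play action 1 on $Z$ and action $i$ at detour states. Fix $\xi\in\Xi$. Replacing each contamination in its convex decomposition by the nominal row changes every row by at most $2\sigma$. The resulting row at $z=(u,y)$ is
$$(1-\theta-r)\delta_z+\theta\rho+r\Big[w_z(\bot)\tilde\nu_{u,\bot}+\sum_\ell w_z(\ell)\delta_{(u,\ell)}\Big]$$
for some distribution $w_z$ on $\Sigma^2\cup\{\bot\}$.

Write the state occupancy under $\xi$ as $x+d$, with $x$ supported on $Z$ and $d$ on the detour states. The detour part of (1) gives $\|d\|\le r+2\sigma\le3r$. Substituting that part of (1) into the part on $Z$ gives
$$h(x-\rho)=-\gamma\theta\|d\|\rho+\gamma r(J-\rho)+n,\qquad\|n\|\le2\sigma,$$
where
$$J=\sum_{z=(u,y)}x(z)\Big[w_z(\bot)\tilde\nu_{u,\bot}+\gamma\sum_\ell w_z(\ell)\tilde\nu^{F_i}_{u,\ell_i}\Big].$$

In $J$, replace $\gamma$ by 1 and then $x$ by $\rho$, and apply Lemma 3(c). This shows $\|J-\rho\|\le(1-\gamma)+\|x-\rho\|+\eta$. By (12),
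$$\theta\|x-\rho\|\le3r\theta+r(1-\gamma)+r\eta+2\sigma\le10r\theta.$$
The loss $\|x-\rho\|+\|d\|$ is therefore at most $13r$.

### F.3 Excluding a Formula

Let $\pi$ be the output of an algorithm with ratio $T/4000$, and put $N=\lfloor H\rfloor$. For a labeling $\ell:U\to\Sigma^2$, consider the kernel that uses the diversion row to $(u,\ell(u))$ at each $(u,y)$, and nominal rows at detour states. Before the first detour, the law of the history does not depend on the labeling.

Let $M_u^i(\ell_1,\ell_2)$ be the probability, when $\ell(u)=(\ell_1,\ell_2)$, that the first detour occurs by time $N$, has first coordinate $u$, and is followed by action $i$. Since $N$ is constant, these numbers are computable in polynomial time. The sum $m_u=M_u^1+M_u^2$ does not depend on the labels. Since $rN\le1$,
$$\sum_um_u=1-(1-r)^N\ge rN/2.$$

Call $u$ *$i$-exposed* if for every $\ell_i$ there is an $\ell_{3-i}$ with $M^i_u\ge m_u/2$. If $u$ is not 1-exposed, some $\ell_1$ gives $M_u^2>m_u/2$ for all $\ell_2$, so $u$ is 2-exposed. Select $i$ such that the $i$-exposed vertices carry at least half of $\sum_um_u$.

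Suppose $F_i$ is satisfiable and $F_{3-i}$ is not. Choose $\ell_i(u)$ by Lemma 3(b), and choose $\ell_{3-i}(u)$ to maximize $M_u^i$. With probability at least $rN/8$, the trajectory enters $Z_0=U\times Y_i$ by time $N+1$. At each later step it stays in place with probability at least $1-\theta-r$. Hence
$$\bar\lambda(Z_0)\ge\frac{rN}8\cdot\frac{(1-\gamma)\gamma^{N+1}}h\overset{(i)}\ge\frac{rT}{256},$$
where (i) uses (12) together with $N(1-\gamma)\ge1/2$ and $\gamma^{N+1}\ge1/8$, which hold for $\gamma\ge1/2$.

Since $\bar\mu(Z_0)=1/q\le r/512$, we obtain
$$\Gamma(\pi)\ge2\big[\bar\lambda(Z_0)-\bar\mu(Z_0)\big]\ge\frac{rT}{256}>\frac T{4000}\cdot13r\ge\frac T{4000}\,\Gamma^*,$$
where the last step applies Appendix F.2 to $F_{3-i}$. This contradicts the assumed ratio. The selected index therefore meets the condition of Lemma 2, and P = NP. □
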